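# The exact oscillation threshold for an inertial Tikhonov regularized dynamical system under the weak Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Hu and Fang proved strong convergence to the minimum norm zero for an inertial Tikhonov regularized system governed by a maximally $\rho$-comonotone operator. We determine how far their assumptions on the nonincreasing Tikhonov parameter $\epsilon(t)$ can be relaxed when comonotonicity is weakened to the weak Minty inequality at every zero. We assume that the Yosida regularization of index $\eta>\max\{-\rho,0\}$ is Lipschitz continuous and demiclosed at $0$, and that the damping parameters satisfy $\gamma(\gamma-\delta)<1$. Every trajectory then converges strongly to the minimum norm zero if the asymptotic oscillation of $\frac{d}{dt}(1/\epsilon)$ on intervals of bounded length is less than
$$8\gamma\sqrt{\rho+\eta}\,\Big(1+\sqrt{1+\gamma(\delta-\gamma)}\Big).$$
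This constant is exact. We construct a decreasing parameter whose oscillation equals it, and a smooth operator on $\mathbb R^3$ with arbitrarily small Lipschitz constant, for which a trajectory tends to infinity. Divergence also occurs in the plane for $\epsilon(t)=(t+\sin t)^{-q}$ with $1<q<2$. With the same parameters, all trajectories converge for every maximally comonotone operator that has a zero.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal A:\mathcal H\to2^{\mathcal H}$. We are concerned with the inclusion
$$0\in\mathcal A(x),\tag{1}$$
and with dynamical systems that select its solution $x^*$ of minimum norm.

For a maximally monotone operator, Cominetti, Peypouquet and Sorin [7] studied the flow
$$-\dot x(t)\in\mathcal A(x(t))+\epsilon(t)x(t).$$
They obtained strong convergence when $\epsilon$ tends to zero, is not integrable and has finite total variation. They also showed that the last assumption cannot simply be dropped. Boţ and Nguyen [6] derived residual rates for this flow. For a convex function $f$, Attouch, Balhag, Chbani and Riahi [2] proved strong convergence for
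$$\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0.$$
Second order Tikhonov systems for monotone operators were treated by Boţ, Csetnek and László [5] and by Csetnek and László [8]. Recently, Li and Xiao [11] reached the critical parameter $c/t^2$ for convex-concave saddle point problems.

Beyond the monotone case, Tan, Hu and Fang [14] introduced the system
$$\ddot x+\delta\sqrt{\epsilon}\,\dot x+\frac1{\gamma\sqrt{\epsilon}}\frac d{dt}\big(\mathcal A_\eta x+\epsilon x\big)+\mathcal A_\eta x+\epsilon x=0,\tag{2}$$
where $\mathcal A_\eta$ is the Yosida regularization of a maximally $\rho$-comonotone operator and $\epsilon=\epsilon(t)$ is nonincreasing and tends to zero. For $\gamma<\delta<\gamma+\gamma/(1+\gamma^2/2)$, their Theorem 4.3 gives $x(t)\to x^*$ under the conditions
$$\dot\epsilon=o\big(\epsilon^{2+1/\gamma^2}\big),\qquad \ddot\epsilon\le-\tfrac14(\delta-\gamma)\sqrt\epsilon\,\dot\epsilon,\qquad\int^{+\infty}\sqrt\epsilon\,dt=+\infty.\tag{3}$$
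Their Theorem 5.1 gives polynomial rates for $\epsilon=t^{-q}$ with $0<q<1$. Tang and Dong [15] have since studied a second order splitting system for comonotone inclusions, with weak convergence.

The standard relaxation of comonotonicity is the weak Minty condition of Diakonikolas, Daskalakis and Jordan [9], which compares a point of the graph only with a solution. Gorbunov, Taylor, Horváth and Gidel [10] analyzed the proximal point and extragradient methods under both assumptions. They obtained last-iterate rates under the first and best-iterate rates under the second. We show that for (2), the two assumptions differ in whether the trajectories converge at all.

The deciding quantity is
$$\Omega(\epsilon):=\sup_{T>0}\ \limsup_{t\to+\infty}\ \operatorname*{osc}_{[t,t+T]}\ \frac d{dt}\Big(\frac1\epsilon\Big),\tag{4}$$
where $\operatorname{osc}=\max-\min$. Suppose that $\gamma(\gamma-\delta)<1$, which includes the range of [14], and put
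$$\Omega_*:=8\gamma\sqrt{\rho+\eta}\,\Big(1+\sqrt{1+\gamma(\delta-\gamma)}\Big).\tag{5}$$
We call an operator *admissible* if it satisfies the weak Minty inequality at every zero and the regularity conditions of Definition 2.1. Our results are the following.

- If $\Omega(\epsilon)<\Omega_*$, every trajectory converges strongly to $x^*$ for every admissible operator (Theorem 4.1). This single condition replaces (3). It holds when $\dot\epsilon=o(\epsilon^2)$, and when $\epsilon=t^{-q}$ with $0<q<2$.
- There are a parameter with $\Omega(\epsilon)=\Omega_*$ and a smooth admissible operator on $\mathbb R^3$ for which a trajectory tends to infinity (Theorem 5.2). For admissible operators, the exponent $2+1/\gamma^2$ in (3) can therefore be lowered to $2$ and no further. For maximally comonotone operators, $3/2$ suffices (Proposition 4.2).
- For $\epsilon=(t+\kappa\sin t)^{-q}$ with any $0<\kappa\le1$, convergence holds for all admissible operators when $0<q<1$. It can fail in $\mathbb R^2$ when $1<q<2$ (Theorem 6.1).
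- The rates of [14] do not extend to admissible operators. On the real line, the residual can decay arbitrarily slowly and the velocity can be unbounded (Proposition 6.2).

The threshold is a worst-case one: we do not claim that every parameter with $\Omega(\epsilon)\ge\Omega_*$ admits a divergent trajectory. To our knowledge, neither the convergence of (2) under the weak Minty condition nor a threshold of this type was known.

Several ingredients are borrowed. The first order reformulation follows Alvarez, Attouch, Bolte and Redont [1], and a quadratic energy in such variables is also used in [11]. Lemma 2.3 adapts an argument familiar from viscosity methods for quasi-nonexpansive maps; see Maingé [12]. The counterexamples rely on two synchronized oscillations producing a mean force, which is the principle of vibrational control [13].

Section 2 collects the preliminary facts and Section 3 treats well-posedness. Convergence is proved in Section 4 and divergence at the threshold in Section 5. Section 6 deals with power parameters, and Section 7 gives an explicit illustration.

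## 2. Preliminaries

Fix $\rho\in\mathbb R$, $\eta>\max\{-\rho,0\}$ and $\gamma,\delta,t_0>0$. We write
$$J_\eta^{\mathcal A}=(Id+\eta\mathcal A)^{-1},\qquad B=\mathcal A_\eta=\eta^{-1}(Id-J_\eta^{\mathcal A}),$$
$$\beta=\rho+\eta,\qquad k=\gamma(\delta-\gamma),\qquad m=1+k.$$
Thus $\Omega_*=8\gamma\sqrt\beta(1+\sqrt m)$.

**Definition 2.1.** The operator $\mathcal A$ is *admissible* if:

1. $\operatorname{zer}\mathcal A\ne\emptyset$, and $\langle u,x-\bar x\rangle\ge\rho\|u\|^2$ for all $(x,u)\in\operatorname{gra}\mathcal A$ and $\bar x\in\operatorname{zer}\mathcal A$;
2. $J_\eta^{\mathcal A}$ is single-valued, everywhere defined and Lipschitz continuous;
3. $x_j\rightharpoonup\bar x$ and $Bx_j\to0$ imply $B\bar x=0$.

In finite dimension, the third condition follows from the second.

Let $\mathcal A$ be admissible. Then $\operatorname{zer}B=\operatorname{zer}\mathcal A$ and $Bx\in\mathcal A(x-\eta Bx)$, so
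$$\langle Bx,x-\bar x\rangle\ge\beta\|Bx\|^2\qquad(x\in\mathcal H,\ \bar x\in\operatorname{zer}\mathcal A).\tag{6}$$
Conversely, a point $\bar x$ that satisfies (6) for all $x$ is a zero, as the choice $x=\bar x$ shows. Hence $\operatorname{zer}\mathcal A$ is closed and convex. Its element $x^*$ of minimum norm satisfies $\langle x^*,\bar x-x^*\rangle\ge0$ for every zero $\bar x$.

A maximally $\rho$-comonotone operator that has a zero is admissible. Indeed, $\mathcal A^{-1}-\rho Id$ is then maximally monotone [4], so $B=(\mathcal A^{-1}+\eta Id)^{-1}$ is everywhere defined and $\beta$-cocoercive. In particular $B$ is maximally monotone, and its graph is sequentially closed in the weak $\times$ strong topology [3].

**Lemma 2.2.** *Let $B:\mathbb R^N\to\mathbb R^N$ be $\ell$-Lipschitz with $\eta\ell<1$. Suppose that $B$ has a unique zero and satisfies (6) there. Then $\mathcal A:=B\circ(Id-\eta B)^{-1}$ is admissible and $\frac{\ell}{1-\eta\ell}$-Lipschitz, and $\mathcal A_\eta=B$. If $B$ is smooth, so is $\mathcal A$.*

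*Proof.* The map $J=Id-\eta B$ is a bijection with $(1-\eta\ell)^{-1}$-Lipschitz inverse, and a diffeomorphism if $B$ is smooth. Since $(Id+\eta\mathcal A)Jx=x$, we have $J_\eta^{\mathcal A}=J$. The operators $\mathcal A$ and $B$ have the same zero $x^*$, and
$$\langle\mathcal A(Jx),Jx-x^*\rangle=\langle Bx,x-x^*\rangle-\eta\|Bx\|^2\ge\rho\|\mathcal A(Jx)\|^2.\qquad\square$$

Let $\epsilon:[t_0,+\infty)\to(0,+\infty)$ be nonincreasing, of class $\mathcal C^1$, with limit zero. We set
$$a=\sqrt\epsilon,\qquad p=\frac d{dt}\Big(\frac1\epsilon\Big)\ge0,\qquad h=\frac d{dt}\Big(\frac1a\Big)=\frac{ap}2,\qquad s(t)=\int_{t_0}^ta.$$
Note that $\dot a=-ha^2$. If $h\to0$, then $1/a=o(t)$ and hence $s(t)\to+\infty$. A prime denotes $\frac d{ds}=\frac1a\frac d{dt}$.

**Lemma 2.3.** *Let $\mathcal A$ be admissible, let $x(\cdot)$ be bounded, and put $P=\langle Bx,x-x^*\rangle/\epsilon$. For every $c>0$,*
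$$\liminf_{t\to+\infty}\big(cP(t)+\langle x^*,x(t)-x^*\rangle\big)\ge0.$$

*Proof.* Suppose that the expression stays below a negative constant along some $t_j\to+\infty$. Then $P(t_j)$ is bounded, so $Bx(t_j)\to0$ by (6). A weak cluster point $\bar x$ of $x(t_j)$ is therefore a zero. Since $P\ge0$, it satisfies $\langle x^*,\bar x-x^*\rangle<0$, which is impossible. $\square$

**Lemma 2.4.** *Suppose that $\Omega(\epsilon)<2D<+\infty$. There is a piecewise affine $\varphi\ge0$ such that $|p-\varphi|\le D$ for large $t$, $\dot\varphi\to0$ and $a\varphi\to0$. In particular, $h\to0$.*

*Proof.* Choose $t_1<t_2<\cdots$ with gaps tending to infinity so slowly that the oscillation of $p$ on each $[t_{j-1},t_{j+1}]$ is at most $2D$. This is possible by (4). Let $c_j$ be the midpoint of the range of $p$ on that interval, and let $\varphi$ interpolate the values $\varphi(t_j)=c_j$ affinely.

On $[t_j,t_{j+1}]$, both $|p-c_j|$ and $|p-c_{j+1}|$ are at most $D$. Thus $|p-\varphi|\le D$ and $|\dot\varphi|\le2D/(t_{j+1}-t_j)$ there. Since $(\varphi-D)_+\le p$,
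$$\frac d{dt}(\varphi-D)_+^2\le2p|\dot\varphi|=o(1)\,p.$$
Integration gives $(\varphi-D)_+^2=o(1/\epsilon)$. Hence $a\varphi\to0$ and $h\le a(\varphi+D)/2\to0$. $\square$

## 3. Existence and uniqueness of solutions

Our standing assumptions are
$$(H)\qquad\begin{cases}\eta>\max\{-\rho,0\},\quad\gamma,\delta>0,\quad m=1+\gamma(\delta-\gamma)>0;\\ \mathcal A\text{ is admissible};\\ \epsilon\text{ is positive, nonincreasing, of class }\mathcal C^1,\text{ and tends to }0.\end{cases}$$
A *trajectory* of (2) is a function $x:[t_0,+\infty)\to\mathcal H$ such that $x$ and $\dot x$ are locally absolutely continuous and (2) holds almost everywhere.

**Proposition 3.1.** *Under (H), system (2) is equivalent to*
$$\gamma\dot x=a(w-x)-\frac{Bx}a,\tag{7}$$
$$\dot w=-a(\gamma-2h)w-(k+\gamma h)\dot x.\tag{8}$$
*Cauchy data at any time $t_1\ge t_0$ determine a unique trajectory on $[t_0,+\infty)$.*

*Proof.* Equation (7) says that $a^2w=\gamma a\dot x+Bx+\epsilon x$. With this definition of $w$, the left side of (2), multiplied by $\gamma a$, equals
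$$\frac d{dt}(a^2w)+\gamma a^3w+(k+\gamma h)a^2\dot x.$$
Since $\frac d{dt}(a^2w)=a^2(\dot w-2haw)$, this vanishes exactly when (8) holds.

After substituting (7) into (8), we have a first order system that is continuous in $t$ and globally Lipschitz in $(x,w)$, uniformly on compact time intervals. The Cauchy–Lipschitz theorem applies forward and backward in time. Along a solution, $Bx(t)$ is locally Lipschitz, and by (7) so is $\dot x$. $\square$

## 4. Convergence analysis

**Theorem 4.1.** *Assume (H) and $\Omega(\epsilon)<\Omega_*$. Then every trajectory of (2) converges strongly to $x^*$. Moreover, $w(t)\to0$ and*
$$\mathcal R(t):=\int_{s(t)}^{s(t)+1}\frac{\|\mathcal A_\eta x\|^2}{\epsilon}\,ds\longrightarrow0.\tag{9}$$

*Proof. Step 1: removing the slowly varying part of $p$.* Choose $D$ with $\Omega(\epsilon)<2D<\Omega_*$, and take $\varphi$ from Lemma 2.4. Put $d=p-\varphi$ and $g=a\varphi/2$. For large $t$,
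$$|d|\le D,\qquad h-g=\frac{ad}2,\qquad g\to0,\qquad g'=\frac{\dot\varphi}2-hg\to0.$$
Define
$$\xi=x-x^*,\qquad y=w+(k+\gamma g)\xi,\qquad U=\frac{Bx}a,\qquad P=\frac{\langle U,\xi\rangle}a.$$
By (6), $P\ge\beta\|U\|^2$. Equations (7) and (8) give $\gamma\xi'=w-x-U/a$ and
$$y'=-(\gamma-2h)w-\gamma(h-g)\xi'+\gamma g'\xi=-(\gamma-2h)w-\frac{ad}2(w-x)+\frac d2U+\gamma g'\xi.$$
Eliminating $w$, we obtain
$$\gamma\xi'=y-m\xi-x^*-\frac Ua+r_1,\qquad y'=-\gamma y+\gamma k\xi+\frac d2U+r_2,\tag{10}$$
where $\|r_1\|+\|r_2\|\le o(1)(1+\|\xi\|+\|y\|)$.

*Step 2: the energy.* Since $k=m-1$,
$$(1+\alpha k)^2-4\alpha m=\big(1-\alpha(\sqrt m+1)^2\big)\big(1-\alpha(\sqrt m-1)^2\big).$$
We have $m>0$ and $D<4\gamma\sqrt\beta(1+\sqrt m)$. So any $\alpha$ slightly larger than $(1+\sqrt m)^{-2}$ satisfies
$$(1+\alpha k)^2<4\alpha m,\qquad\alpha D^2<16\gamma^2\beta.$$
Fix such an $\alpha$, and then $\alpha_1\in(0,\alpha)$ so close to $\alpha$ that
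$$\frac{(1+\alpha k)^2}{4\alpha_1}<m,\qquad\frac{\alpha^2D^2}{16\gamma^2\beta\alpha_1}<1.\tag{11}$$
Let
$$E=\frac\gamma2\|\xi\|^2+\frac\alpha{2\gamma}\|y\|^2,\qquad Z=(1+\alpha k)\xi+\frac{\alpha d}{2\gamma}U.$$
By (10),
$$E'\le-m\|\xi\|^2-\alpha\|y\|^2-P+\langle y,Z\rangle-\langle x^*,\xi\rangle+o(1)(1+E).$$
The key point is that the cross term of $\|Z\|^2$ is negligible, because $\langle U,\xi\rangle=aP$. Thus
$$\|Z\|^2\le(1+\alpha k)^2\|\xi\|^2+\Big(\frac{\alpha^2D^2}{4\gamma^2\beta}+O(a)\Big)P.$$
Use $\langle y,Z\rangle\le\alpha_1\|y\|^2+\|Z\|^2/(4\alpha_1)$ and (11). For some $c>0$ and almost all large $s$,
$$E'\le-2cE-2cP-\langle x^*,\xi\rangle+o(1).\tag{12}$$

*Step 3: conclusion.* Since $|\langle x^*,\xi\rangle|\le cE+C$ for a constant $C$, inequality (12) shows that $E$ is bounded. Lemma 2.3 now gives
$$E'\le-2cE-cP+o(1).$$
As $s\to+\infty$, we conclude that $E\to0$. Hence $x\to x^*$ and $w\to0$. Integrating the last inequality over $[s,s+1]$ and using $P\ge\beta\|U\|^2$ proves (9). $\square$

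Since $p\ge0$, we always have
$$\Omega(\epsilon)\le\limsup_{t\to+\infty}\frac{|\dot\epsilon(t)|}{\epsilon(t)^2}.\tag{13}$$
The first condition in (3) therefore gives $\Omega(\epsilon)=0$, and Theorem 4.1 contains [14, Theorem 4.3].

For comparison with the counterexamples, we record that comonotone operators need no bound on $\Omega(\epsilon)$. The proof uses a variant of the energy of [14], centered at $x^*$.

**Proposition 4.2.** *Assume (H), let $\mathcal A$ be maximally $\rho$-comonotone, and suppose that $\dot\epsilon=o(\epsilon^{3/2})$. Then every trajectory of (2) converges strongly to $x^*$.*

*Proof.* The assumption means that $h\to0$. Put $\xi=x-x^*$, $v=x'$, $u=Bx/\epsilon$ and $j=(Bx)'/\epsilon=u'-2hu$. Monotonicity of $B$ gives $\langle j,v\rangle\ge0$ almost everywhere. System (2) reads
$$(\gamma\xi+v)'=-\frac m\gamma v-\frac j\gamma-u-x+h\Big(v+\frac2\gamma x\Big).$$
Define
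$$W=\frac12\|\gamma\xi+v\|^2+\langle u,\xi\rangle+\frac{m+1}2\|\xi\|^2,\qquad\widetilde W=W+\langle x^*,\xi\rangle.$$
Direct differentiation gives
$$\widetilde W'=-\frac m\gamma\|v\|^2-\frac{\langle j,v\rangle}\gamma-\gamma\|\xi\|^2-\gamma\langle u,\xi\rangle-\gamma\langle x^*,\xi\rangle+h\Big(\Big\langle\gamma\xi+v,v+\frac2\gamma x\Big\rangle+2\langle u,\xi\rangle\Big).$$
The last term is at most $o(1)(1+W)$. So for some $c\in(0,\gamma)$,
$$\widetilde W'\le-cW-\gamma\langle x^*,\xi\rangle+o(1)=-c\widetilde W-(\gamma-c)\langle x^*,\xi\rangle+o(1).$$
Since $|\langle x^*,\xi\rangle|\le\|x^*\|\sqrt{2W}$, the derivative is negative whenever $s$ and $\widetilde W$ are large. Hence $W$ is bounded, and so are $x$ and $P=\langle u,\xi\rangle$. Lemma 2.3, with its constant tending to zero, gives $\liminf\langle x^*,\xi\rangle\ge0$. It follows that $\limsup\widetilde W\le0$, and then $W\to0$. $\square$

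## 5. Divergence analysis

We first prescribe a curve that tends to infinity, and then build an operator for which it is a trajectory. Let $\mathbb S$ be the unit sphere of $\mathbb R^N$.

**Lemma 5.1.** *Let $R:[T,+\infty)\to(0,+\infty)$ be smooth, with $\dot R>0$ and $R\to+\infty$. Let $\Phi:[T,+\infty)\times\mathbb S\to\mathbb R^N$ be smooth. Suppose that, for all large $t$ and all $y\in\mathbb S$,*
$$\langle\Phi(t,y),y\rangle>\beta\|\Phi(t,y)\|^2,\tag{14}$$
*and that*
$$\sup_{y\in\mathbb S}\Big(\|\Phi\|+\|D_y\Phi\|+\frac R{\dot R}\|\partial_t\Phi\|\Big)\longrightarrow0\quad\text{as }t\to+\infty.\tag{15}$$
*Then for each $L>0$ there is a smooth $L$-Lipschitz admissible operator on $\mathbb R^N$ with $\operatorname{zer}\mathcal A=\{0\}$ and $\mathcal A_\eta(R(t)y)=R(t)\Phi(t,y)$ for all large $t$ and all $y\in\mathbb S$.*

*Proof.* Define $B_1$ outside a ball by $B_1(R(t)y)=R(t)\Phi(t,y)$. By (15), $\|B_1x\|/\|x\|$ and $\|DB_1(x)\|$ tend to zero at infinity.

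Fix a small $\ell\in(0,1/\beta)$. Choose $R_1$ such that, for $\|x\|\ge R_1$, both quantities are at most $\ell$ and (14) applies. Let $\Lambda$ be smooth, with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$, and with slope at most $2$ in absolute value. Put
$$Bx=\big(1-\Lambda(\|x\|/R_1)\big)\ell x+\Lambda(\|x\|/R_1)B_1x.$$
Then $B$ is smooth and $\|DB\|\le9\ell$. For $x\ne0$, the set $\{b:\langle b,x\rangle>\beta\|b\|^2\}$ is an open ball. It contains $\ell x$, and it contains $B_1x$ when $\|x\|\ge R_1$. Hence it contains $Bx$. Apply Lemma 2.2 with $\ell$ small enough. $\square$

We work in $\mathbb C\times\mathbb R$ with $G(y_1,y_2)=(iy_1,0)$, or in $\mathbb C$ with $G=i$. Given a constant $\nu$, a function $\lambda(t)>0$ and a unit vector $u(t)$, set
$$\dot R=\lambda aR,\quad R(T)=1,\qquad Q=\exp(\nu sG),\qquad x=RQu,\qquad w+kx=RQ\zeta.$$
Substitution, together with $h=ap/2$, turns (8) into
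$$\dot\zeta=a\Big[-(\gamma+\lambda-2h+\nu G)\zeta+k(\gamma-2h)u-\frac\gamma2p\dot u-\gamma h(\lambda+\nu G)u\Big],\tag{16}$$
and (7) into
$$Bx=RQ\Big[a^2\big(\zeta-(m+\gamma\lambda+\gamma\nu G)u\big)-\gamma a\dot u\Big].\tag{17}$$
We choose $u$, solve the linear equation (16) with $\zeta(T)=0$, and use Lemma 5.1 to arrange (17) for large $t$. Proposition 3.1 then extends the solution back to $t_0$. The mechanism is visible in (16): if $u$ oscillates in step with $p$, then $p\dot u$ has a nonzero mean, although $\dot u$ has mean zero.

**Theorem 5.2.** *Let $\rho,\eta,\gamma,\delta$ be as in (H), and let $1\le q<2$. There is a smooth, strictly decreasing parameter $\epsilon$ with $\Omega(\epsilon)=\Omega_*$ such that:*

1. *if $q=1$, then $t\epsilon(t)\to2/\Omega_*$ and $\limsup|\dot\epsilon|/\epsilon^2=\Omega_*$;*
2. *if $q>1$, then $\epsilon(t)\sim t^{-q}$ and $\dot\epsilon(t)\sim-qt^{-q-1}$;*
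3. *for every $L>0$, there is a smooth $L$-Lipschitz admissible operator $\mathcal A:\mathbb R^3\to\mathbb R^3$ with $\operatorname{zer}\mathcal A=\{0\}$ for which (2) has a trajectory with $\|x(t)\|\to+\infty$.*

*Proof.* We work on $[T,+\infty)$ with $T$ large and write $n=\log t$. The notation $\widetilde O(F)$ means $O(n^CF)$ for some constant $C$.

*Step 1: the parameter.* Put
$$\tau=tn^2,\qquad\omega=\dot\tau=n^2+2n,\qquad\sigma(r)=\frac r{\sqrt{1+r^2}},\qquad\mu=\sigma(n^2),$$
$$S=\sigma(n^2\cos\tau),\qquad\Theta=\arcsin(\mu\sin\tau).$$
Thus $S$ is a smoothed square wave. Regarding $n$ and $\tau$ as independent variables, we have $\partial_\tau\Theta=S$. The derivatives of $\Theta$ of order at most two are $\widetilde O(1)$, because $1-\mu^2\sin^2\tau\ge(1+n^4)^{-1}$.

The mean of $1-S^2=(1+n^4\cos^2\tau)^{-1}$ over a period of $\tau$, with $n$ fixed, is $(1+n^4)^{-1/2}$. On $[t,t+1]$ we may bound $n$ below by its value at $t$, and $\dot\tau$ varies by a bounded factor. Hence
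$$\int_t^{t+1}(1-S^2)=O(n^{-2}).\tag{18}$$

Let $D=\Omega_*/2$ and
$$p=\varphi+D\Big(1+\frac1n\Big)S,\qquad\varphi=\begin{cases}D(1+1/n),&q=1,\\ qt^{q-1},&q>1.\end{cases}$$
This is positive for large $t$. Extend it to a smooth positive function on $[t_0,+\infty)$, and set $1/\epsilon=1+\int_{t_0}^tp$.

We have $\dot\varphi=O(t^{q-2})\to0$, and the extreme values of $S$ on $[t,t+1]$ tend to $\pm1$. So $\Omega(\epsilon)=2D=\Omega_*$. Assertion 2 follows from $p=qt^{q-1}+O(1)$. Assertion 1 follows from $S=\frac d{dt}(\Theta/\omega)+\widetilde O(1/t)$.

In both cases $a$ is of exact order $t^{-q/2}$. With $g=a\varphi/2$, the quantities
$$a,\quad h,\quad g,\quad\dot g/a,\quad1/(at)\qquad\text{are all }O(t^{q/2-1}),\text{ hence }O(n^{-2}).\tag{19}$$

*Step 2: the curve.* Choose
$$V=\frac{m^{1/4}}{\gamma\sqrt\beta},\qquad\nu=\gamma m^{-1/4},\qquad\lambda=n^{-2},$$
$$u=(e^{i\theta}\cos\chi,\ \sin\chi),\qquad\theta=-\frac V\omega\Theta,\qquad\chi=n^{-4}\cos\tau.$$
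Since $\int^{+\infty}a/n^2\,dt=+\infty$, we have $\|x\|=R\to+\infty$. Moreover, $\dot u=\omega\partial_\tau u+t^{-1}\partial_nu$, and
$$u=(1,0)+O(n^{-2}),\qquad\dot u=(-iVS,0)+O(n^{-2}).\tag{20}$$

Put
$$f=\frac{DV}2=2m^{1/4}(1+\sqrt m),\qquad\zeta_*=\Big(\frac{k+if(1+1/n)}{1+im^{-1/4}},\ 0\Big),\qquad\widetilde\zeta=\zeta-\zeta_*+\gamma gu.$$
In the derivative of $\widetilde\zeta$, the term $\gamma g\dot u$ cancels the contribution $-\frac\gamma2a\varphi\dot u$ of (16). We also have
$$(\gamma+\nu G)\zeta_*=\gamma\big(k+if(1+1/n),0\big),$$
$$-\frac\gamma2D\Big(1+\frac1n\Big)S\dot u=\gamma\big(if(1+1/n)S^2,0\big)+O(n^{-2}).$$
By (16), (19) and (20), it follows that
$$\frac d{dt}\widetilde\zeta=a\Big[-(\gamma+\lambda-2h+\nu G)\widetilde\zeta+O\big(n^{-2}+1-S^2\big)\Big].$$
Since $G$ is skew-symmetric and $h\to0$, Gronwall's inequality yields
$$\|\widetilde\zeta(t)\|\le Ce^{-\gamma s(t)/2}\Big(1+\int_T^tae^{\gamma s/2}\big(n^{-2}+1-S^2\big)\Big).$$
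The functions $ae^{\gamma s/2}$ and $n$ vary by bounded factors on unit intervals. By (18), we may therefore drop the term $1-S^2$ after enlarging $C$. Split the remaining integral at $t/2$, and note that $s(t)-s(t/2)$ is of exact order $t^{1-q/2}$. This gives $\widetilde\zeta=O(n^{-2})$.

The real part of the first component of $\zeta_*$ is
$$\frac{m-1+2(1+\sqrt m)(1+1/n)}{1+m^{-1/2}}=m+\sqrt m+\frac{2\sqrt m}n.$$
Consequently,
$$\langle\zeta,u\rangle=m+\sqrt m\Big(1+\frac2n\Big)+O(n^{-2}).\tag{21}$$
Also $\zeta=O(1)$, and $\dot\zeta=O(1)$ by (16) and (19).

*Step 3: a vector field on the sphere.* To obtain a small Lipschitz constant, we express the fast motion of $u$ as a function of its position. Use coordinates $y=(e^{i\vartheta}\cos\psi,\sin\psi)$ with $|\vartheta|,|\psi|<1$. Take a smooth cutoff $\Lambda_0$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Define
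$$X(n,y)=\Lambda_0(\vartheta)\Lambda_0(\psi)\Big[-V\sigma(n^6\psi)\,\partial_\vartheta y+\frac\omega{n^4\mu}\sin\Big(\frac{\omega\vartheta}V\Big)\,\partial_\psi y\Big],$$
and extend it by zero. This is a smooth tangent vector field on $\mathbb S$.

At $y=u$ we have $\sigma(n^6\chi)=S$ and $\sin(\omega\theta/V)=-\mu\sin\tau$. Therefore
$$X(n,u)=\omega\partial_\tau u.\tag{22}$$
The vectors $\partial_\vartheta y$ and $\partial_\psi y$ are orthogonal and have norm at most $1$. So, uniformly on $\mathbb S$,
$$\|X\|^2\le V^2+O(n^{-4}),\qquad\|D_yX\|+\|\partial_nX\|=\widetilde O(1).\tag{23}$$

*Step 4: the operator.* Set
$$c(t)=\zeta-(m+\gamma\lambda+\gamma\nu G)u-\frac\gamma{at}\partial_nu,\qquad b(t)=\langle c(t),u(t)\rangle.$$
Then $c=O(1)$ and $\|\dot c\|+|\dot b|=\widetilde O(1)$. Both $Gu$ and $\partial_nu$ are orthogonal to $u$, so (21) gives
$$b=\sqrt m\Big(1+\frac2n\Big)+O(n^{-2}).$$
Define
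$$\widehat\Phi(t,y)=a^2\big[c+(b-\langle c,y\rangle)y\big]-\gamma aX(n,y),\qquad\Phi(t,y)=Q\widehat\Phi(t,Q^{-1}y).$$
By (22), $\widehat\Phi(t,u)=a^2c-\gamma aX(n,u)$ is exactly the bracket in (17).

For every $y\in\mathbb S$, we have $\langle\widehat\Phi,y\rangle=a^2b$. By (23) and the identity $\beta\gamma^2V^2=\sqrt m$,
$$\beta\|\widehat\Phi\|^2\le a^2\big(\sqrt m+O(n^{-2})\big).$$
The margin $2\sqrt m/n$ in $b$ dominates the errors, which proves (14).

Finally, $\|\Phi\|+\|D_y\Phi\|=\widetilde O(a)$. We have $\dot a=O(a^2)$, $\dot n=O(a)$ and $\dot Q=O(a)$, so $\partial_t\Phi=\widetilde O(a^2)$. Since $R/\dot R=n^2/a$, the expression in (15) is $\widetilde O(a)$ and tends to zero. Lemma 5.1 gives an operator for which (17) holds for large $t$. This proves assertion 3. $\square$

The parameters of Theorem 5.2 satisfy $h\to0$. By Proposition 4.2, they give strong convergence for every maximally $\rho$-comonotone operator that has a zero.

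Say that a condition on $\epsilon$ is *sufficient* if, together with (H), it implies $x(t)\to x^*$ for every trajectory in every Hilbert space.

**Corollary 5.3.** *Fix $\rho,\eta,\gamma,\delta$ as in (H).*

1. *For $C\ge0$, each of the conditions $\Omega(\epsilon)\le C$ and $\limsup|\dot\epsilon|/\epsilon^2\le C$ is sufficient if and only if $C<\Omega_*$.*
2. *The condition $\dot\epsilon=o(\epsilon^r)$ is sufficient if and only if $r\ge2$.*
3. *For $0<q<2$, the condition $\dot\epsilon\sim-qt^{-q-1}$ is sufficient if and only if $q\le1$.*

*Proof.* Sufficiency in the first two assertions follows from Theorem 4.1 and (13). In the third, $p\sim qt^{q-1}$ has a finite limit when $q\le1$, so $\Omega(\epsilon)=0$. For necessity, use Theorem 5.2 with $q=1$ in the first two assertions and with $q>1$ in the third. $\square$

**Remark 1.** The first order flow $\dot x+Bx+\epsilon x=0$ has no such threshold. With $\xi=x-x^*$, it satisfies
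$$\frac d{dt}\frac{\|\xi\|^2}2=-\epsilon\big(\|\xi\|^2+P+\langle x^*,\xi\rangle\big).$$
The argument of Step 3 in Theorem 4.1 then gives $x\to x^*$ for every admissible operator, provided that $\int^{+\infty}\epsilon=+\infty$.

## 6. Particular cases

The parameter in Theorem 5.2 was designed to attain the exact constant. Divergence also occurs for elementary parameters.

**Theorem 6.1.** *Let $\rho,\eta,\gamma,\delta$ be as in (H), and let $\epsilon(t)=(t+\kappa\sin t)^{-q}$ with $0\le\kappa\le1$ and $0<q<2$.*

1. *Suppose that $\kappa=0$, or that $q<1$, or that $q=1$ and $2\kappa<\Omega_*$. Then all trajectories converge strongly to $x^*$ for every admissible operator.*
2. *For all $\kappa$ and $q$ as above, the same holds for every maximally $\rho$-comonotone operator that has a zero.*
3. *Suppose that $\kappa>0$ and $q>1$. For every $L>0$, there is a smooth $L$-Lipschitz admissible operator on $\mathbb R^2$ with $\operatorname{zer}\mathcal A=\{0\}$ and a trajectory with $\|x(t)\|\to+\infty$.*

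*Proof.* We have
$$p=qt^{q-1}(1+\kappa\cos t)+O(t^{q-2}).$$
Thus $\Omega(\epsilon)=0$ if $\kappa=0$ or $q<1$, and $\Omega(\epsilon)=2\kappa$ if $q=1$. In all cases $h=O(t^{q/2-1})\to0$. Theorem 4.1 and Proposition 4.2 give the first two assertions.

For the third, use (16) and (17) in $\mathbb C$ with
$$\lambda=1,\qquad\nu=\gamma,\qquad u=e^{i\theta},\qquad\theta=-Kt^{1-q}\sin t.$$
Then $\theta,\dot\theta,\ddot\theta\to0$ and
$$p\dot u=-iqK(\cos t+\kappa\cos^2t)+o(1).$$
Let $\Psi$ be a periodic primitive of $\frac{i\gamma qK}2(\cos t+\kappa\cos^2t-\kappa/2)$, and put
$$\zeta_*=\gamma\,\frac{k+iq\kappa K/4}{\gamma+1+i\gamma},\qquad\widetilde\zeta=\zeta-\zeta_*-a\Psi.$$
Since $\dot a=o(a)$, equation (16) gives
$$\frac d{dt}\widetilde\zeta=a\big[-(\gamma+1-2h+i\gamma)\widetilde\zeta+o(1)\big].$$
Hence $\zeta\to\zeta_*$ and $\dot\zeta=O(a)$. Choose $K$ so large that
$$\operatorname{Re}\zeta_*=\gamma\,\frac{k(\gamma+1)+\gamma q\kappa K/4}{(\gamma+1)^2+\gamma^2}>m+\gamma.\tag{24}$$
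Equation (17) becomes $Bx=b(t)x$, where
$$b=a^2\big(\zeta e^{-i\theta}-m-\gamma-i\gamma^2\big)-i\gamma a\dot\theta.$$
By (24), $\operatorname{Re}b/a^2$ has a positive limit. On the other hand, $b=o(a)$ and $\dot b=o(a)$. Since $R/\dot R=1/a$, the map $\Phi(t,y)=b(t)y$ satisfies (14) and (15). Lemma 5.1 completes the proof. $\square$

For $\epsilon=t^{-q}$ with $0<q<1$, [14, Theorem 5.1] gives polynomial decay of $\dot x$ and of $\mathcal A_\eta x$. The next result shows that neither conclusion extends to admissible operators, and that no rate can be added to (9).

**Proposition 6.2.** *Let $\rho,\eta,\gamma,\delta,\epsilon$ be as in Theorem 4.1. Let $\varrho(t)>0$ be nonincreasing with limit zero, and let $L>0$. There is an $L$-Lipschitz admissible operator on $\mathbb R$ such that every trajectory of (2) satisfies*
$$\limsup_{t\to+\infty}\frac{|\mathcal A_\eta x(t)|}{\varrho(t)}=\limsup_{t\to+\infty}|\dot x(t)|=\limsup_{t\to+\infty}\frac{\mathcal R(t)}{\varrho(t)}=+\infty.$$

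*Proof.* Fix a small $\ell\in(0,1/\beta)$. Choose $T_j\to+\infty$ with $a(T_j)+\varrho(T_j)\le32^{-j}$. As a function of $\xi=x+1$, define $B=\ell\xi$ for $\xi\le0$, and for $j\ge1$ put
$$B=\ell4^{-j}\ \text{ on }[2\cdot4^{-j},3\cdot4^{-j}],\qquad B=\min\{\ell4^{-j},\epsilon(T_j)/4\}\ \text{ at }\xi=4^{1-j}.$$
Interpolate affinely in between, and let $B$ be constant for $\xi\ge1$. Then $B$ is $\ell$-Lipschitz and has the sign of $\xi$, so (6) holds with $x^*=-1$. Lemma 2.2 provides $\mathcal A$.

Consider any trajectory. By Theorem 4.1, $\xi\to0$ and $w-x\to1$. So (7) gives, for large $t$,
$$\gamma a\dot\xi=\epsilon(w-x)-B>\frac\epsilon2-B.\tag{25}$$
While $\xi\le0$, this yields $\gamma\dot\xi>a/2$. Since $\int^{+\infty}a=+\infty$, there is a time $T'$ with $\xi(T')>0$ from which (25) holds.

Let $j$ be so large that $4^{1-j}<\xi(T')$ and $T_j>T'$. On $[T',T_j]$, inequality (25) gives $\dot\xi>0$ whenever $\xi=4^{1-j}$. Hence $\xi(T_j)>4^{1-j}$. Since $\xi\to0$, the trajectory crosses $[2\cdot4^{-j},3\cdot4^{-j}]$ downward during an interval $I_j\subset(T_j,+\infty)$. On $I_j$, as $j\to+\infty$,
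$$B=\ell4^{-j},\qquad\gamma a|\dot\xi|=\ell4^{-j}(1+o(1)).$$
As $a$ and $\varrho$ are at most $32^{-j}$ there, the first two upper limits are infinite.

Integration also gives $\int_{I_j}dt/a\to\gamma/\ell$. Thus $\int_{I_j}a\,dt<1$ for large $j$, and
$$\mathcal R(\min I_j)\ge\int_{I_j}\frac{B^2}a\,dt=\gamma\ell\,16^{-j}(1+o(1)).$$
Division by $\varrho(\min I_j)\le32^{-j}$ proves the last assertion. $\square$

## 7. An illustration

**Example 7.1.** Take the values used in the numerical section of [14]:
$$\rho=-1,\qquad\eta=3,\qquad\gamma=1,\qquad\delta=\tfrac43.$$
Then $\beta=2$, $m=4/3$ and
$$\Omega_*=8\sqrt2\,\big(1+2/\sqrt3\big)\approx24.38.$$
Let $\epsilon(t)=(t+\sin t)^{-q}$ with $0<q<2$. By Theorem 6.1, all trajectories converge to $x^*$ for every admissible operator if and only if $q\le1$.

For $q=3/2$, condition (24) reads $K>88/3$. Taking $K=30$, the planar curve
$$x(t)=\exp\Big((1+i)\int_{t_0}^t(r+\sin r)^{-3/4}\,dr-\frac{30\,i\sin t}{\sqrt t}\Big)$$
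coincides for large $t$ with a trajectory of (2) governed by a smooth admissible operator. This trajectory tends to infinity, although the only zero of the operator is the origin.

## References

[1] F. Alvarez, H. Attouch, J. Bolte, P. Redont, A second-order gradient-like dissipative dynamical system with Hessian-driven damping, *J. Math. Pures Appl.* 81 (2002).

[2] H. Attouch, A. Balhag, Z. Chbani, H. Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, *J. Differential Equations* 311 (2022).

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] H. H. Bauschke, W. M. Moursi, X. Wang, Generalized monotone operators and their averaged resolvents, *Math. Program.* 189 (2021).

[5] R. I. Boţ, E. R. Csetnek, S. C. László, On the strong convergence of continuous Newton-like inertial dynamics with Tikhonov regularization for monotone inclusions, *J. Math. Anal. Appl.* 530 (2024).

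[6] R. I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.

[7] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* 245 (2008).

[8] E. R. Csetnek, S. C. László, Strong convergence and fast rates for systems with Tikhonov regularization, preprint, 2024.

[9] J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *AISTATS*, 2021.

[10] E. Gorbunov, A. Taylor, S. Horváth, G. Gidel, Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity, *ICML*, 2023.

[11] H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133.

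[12] P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.* 59 (2010).

[13] S. M. Meerkov, Principle of vibrational control: theory and applications, *IEEE Trans. Automat. Control* 25 (1980).

[14] Z.-Z. Tan, R. Hu, Y.-P. Fang, Strong convergence of an inertial Tikhonov regularized dynamical system governed by a maximally comonotone operator, arXiv:2411.19693.

[15] Y. Tang, J. Dong, Accelerated convergence of a second-order dynamical system and its application to splitting algorithms for comonotone inclusions, arXiv:2609.02479.
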